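\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}

\begin{document}

\title{The Approximability of Stable Matchings with Bounded Ties in a Master List}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Koenemann, Pashkovich and Tofigzade approximate maximum stable matchings with ties of size at most $L$ within $(3L-2)/(2L-1)=3/2-\Theta(1/L)$. We ask how far this ratio can be improved when preferences come from master lists whose ties have size at most $L$. Assuming the Unique Games Conjecture and $\mathrm{P}\neq\mathrm{NP}$, the best polynomial-time ratio for fixed $L$ is
\[
\frac32-\frac{1+o(1)}{2\log_2 L}\qquad (L\to\infty).
\]
The lower bound holds with master lists on both sides. The algorithm is unconditional and needs such a list on one side only.
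\end{abstract}

\section{Introduction}

An instance of the stable matching problem is a bipartite graph $G=(A\cup B,E)$ on a set $A$ of \emph{men} and a set $B$ of \emph{women}, in which every agent ranks his or her neighbours, possibly with ties. An edge \emph{blocks} a matching $M$ if each of its ends is unmatched or strictly prefers the other end to its partner. A matching with no blocking edge is \emph{stable}. One can be found by breaking ties and running the algorithm of Gale and Shapley~\cite{GS}, but its size depends on how the ties are broken. We study the problem of finding a stable matching $\OPT$ of maximum cardinality.

This problem is NP-hard~\cite{MIIMM}. Under the Unique Games Conjecture (UGC)~\cite{Khot}, Yanagisawa~\cite{Ya} ruled out ratios below $4/3$, already for ties of size two. Dudycz, Manurangsi and Marcinkowski~\cite{DMM} ruled out ratios below $3/2$ for unrestricted ties, under stronger variants of the conjecture.

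The ratio $3/2$ is achieved in~\cite{Kiraly,McD,Paluch}. For ties of size two, Chiang and Pashkovich~\cite{CP} proved that an algorithm of Huang and Kavitha~\cite{HK} has ratio $4/3$. Koenemann, Pashkovich and Tofigzade~\cite{KPT} then obtained $(3L-2)/(2L-1)$ for ties of size at most $L$, which equals a lower bound on the integrality gap of the natural LP~\cite{IMY}. When one side has strict preferences, Lam and Plaxton~\cite{LP} achieve $1+(1-1/L)^L$.

Ties often have a common source, as when all schools rank students by the same exam score. In that case the individual lists are restrictions of a single weak order, called a \emph{master list}. Irving, Manlove and Scott~\cite{IMS} showed that the problem stays NP-hard with master lists on both sides. Can the ratio of~\cite{KPT} be improved when the ties of the master lists have size at most $L$? The natural LP suggests that it cannot. Take $K_{L,L}$ with all preferences tied, and give each agent a private last choice. Every stable matching has size $L$. The LP can put $1/(2L-1)$ on each edge of $K_{L,L}$ and $(L-1)/(2L-1)$ on each private edge, for a total of $L(3L-2)/(2L-1)$. We know of no earlier ratio below that of~\cite{KPT} in this setting.

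\subsection{Our Contribution}

Call an instance an \emph{$L$-master instance} if both sides have master lists with ties of size at most $L$. Say that an instance has \emph{class size at most $L$} if the men can be partitioned into classes of at most $L$ members so that every tie in a woman's list lies inside one class. Every $L$-master instance has class size at most $L$. The latter condition is much weaker: the women may disagree with each other, and the men's lists may have ties of any size. Throughout, $n=|A\cup B|$ and logarithms are in base two.

\begin{theorem}\label{thm:alg}
Let $L\ge2$. Given an instance of class size at most $L$, the algorithm of Section~\ref{sec:alg} finds, in time $n^{O(L\sqrt{\log L})}$, a stable matching $M$ with
\[
|\OPT|\le\Big(\frac32-\frac1{2(\sqrt{\log L}+5)^2}\Big)|M|.
\]
A variant that runs in time $n^{O(1)}$, with exponent independent of $L$, has ratio at most $\frac32-\frac1{36(\sqrt{\log L}+2)^2}$.
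\end{theorem}

The first ratio is smaller than $(3L-2)/(2L-1)$ for every $L\ge27$. Our lower bound shows that its gain over $3/2$ is asymptotically optimal, including the constant.

\begin{theorem}\label{thm:hard}
Assume the UGC. Fix $d\ge2$ and $\varepsilon>0$, and let $N=\binom{2d-1}{d}$. It is NP-hard to approximate $|\OPT|$ within $(3d-2)/(2d-1)-\varepsilon$ on each of the following families:
\begin{enumerate}
\item[(i)] $N$-master instances;
\item[(ii)] instances with ties of size at most $d$ and class size at most $N$.
\end{enumerate}
Consequently, for every fixed $L\ge35$ it is NP-hard to approximate $|\OPT|$ on $L$-master instances within $\frac32-\frac1{2\log L}$.
\end{theorem}

The two bounds differ by $O((\log L)^{-3/2})$; we do not determine the exact threshold for individual values of $L$. The theorems also show when the ratio of~\cite{KPT} for ties of size $d$ is the right one. Under the UGC it is optimal once classes of size $4^d$ are allowed, while for large fixed $d$ it can be beaten for classes of size up to $4^{d-O(\sqrt d)}$. A proof of the UGC was recently announced~\cite{OpenAI}; we keep the conjecture as an explicit hypothesis.

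Our algorithm rounds a relaxation in the style of Sherali and Adams~\cite{SA} by one run of the Gale--Shapley algorithm. It takes the idea of LP-guided priorities from~\cite{IMY,LP}, and the idea of replacing edges by parallel copies from~\cite{CKY,Yokoi}. The analysis of~\cite{KPT} charges augmenting paths. Ours rests on an entropy inequality, Lemma~\ref{lem:entropy}, which sharpens the inductive argument that bounds the size of graphs decomposable by matching cuts~\cite{Graham}. The closest result we know is due to Fox, Huang and Sudakov~\cite{FHS}: if the edges of an $n$-vertex graph split into $t$ induced matchings of size $n/4$, then $t\le(6+o(1))\log n$. They asked to reduce the constant to $2$, which the hypercube attains. Our inequality does this as a by-product (Corollary~\ref{cor:rs}).

The gadget in our reduction is the bipartite Kneser graph, with the induced matchings described in~\cite{FHS}. Gadgets are joined through the disjointness test of Khot and Regev~\cite{KR}, sparsified in the spirit of~\cite{AKS} and analysed with a theorem of Dinur, Mossel and Regev~\cite{DMR}. Private last choices play the same role as in earlier reductions~\cite{MIIMM,Ya}. The new difficulty is that the joining edges must respect two master lists and may themselves be matched. We handle this by arranging them in levels that use random walks of increasing length.

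\section{Algorithm for Classes of Size up to $L$}\label{sec:alg}

Let $E(v)$ be the set of edges at an agent $v$. We write $e>_v f$ and $e\ge_v f$ for strict and weak preference between edges of $E(v)$. For a vector $y$ and an edge set $S$, let $y(S)=\sum_{e\in S}y_e$. The algorithm has an integer parameter $r\ge3$ and uses the step size
\[
\kappa=1\big/\big\lceil 10(\sqrt{\log L}+5)^3\big\rceil .
\]

\subsection{The relaxation}

For a set $W$ of agents, a \emph{$W$-configuration} is a matching of $G$ whose edges all meet $W$ and which is not blocked by any edge with both ends in $W$. For $W'\subseteq W$, deleting the edges that miss $W'$ turns it into a $W'$-configuration.

A solution of the linear program $\LP_r$ consists of a distribution $D_W$ on $W$-configurations for every $W$ with $|W|\le r$, such that this deletion maps $D_W$ to $D_{W'}$. The probability that a configuration from $D_W$ contains an edge $e$ is then the same for all $W$ that meet $e$. We call it $y_e$. The objective is to maximize $y(E)$. Since $\OPT$ defines a solution, an optimal solution has $y(E)\ge|\OPT|$.

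For $e\in E(v)$ put
\[
p_v(e)=y(\{f\in E(v):f>_v e\}),\qquad \bar p_v(e)=y(\{f\in E(v):f\ge_v e\}).
\]
These numbers lie in $[0,1]$, because $y(E(v))\le1$. An edge $e=(a,b)$ never blocks an $\{a,b\}$-configuration, so
\begin{equation}\label{eq:stab}
\bar p_a(e)+\bar p_b(e)\ge1 .
\end{equation}

\subsection{How agents rank copies}

Let $T$ consist of the multiples of $\kappa$ in $[0,1]$ and all numbers $p_a(e)$ with $a\in A$ and $e\in E(a)$. The multigraph $G'$ has a copy $(e,t)$ of each edge $e=(a,b)$ for each $t\in T$. The \emph{key} of this copy is
\[
\max\{t,\,p_a(e)\}\ \text{ for } a,\qquad \max\{1-t,\,p_b(e)\}\ \text{ for } b .
\]
Every agent prefers copies with smaller keys. Copies with equal keys are compared by the agent's original preferences, and any remaining ties are broken arbitrarily.

\subsection{The algorithm}

\textbf{Stage 1.} Compute an optimal solution of $\LP_r$.

\noindent\textbf{Stage 2.} Compute a stable matching $M'$ of $G'$ by the Gale--Shapley algorithm. Output the set $M$ of edges that have a copy in $M'$.

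\medskip
For a matched agent $v$, let $\pi_v$ be $v$'s key for its copy in $M'$. For an unmatched agent, let $\pi_v=1$. The definition of keys gives
\begin{equation}\label{eq:keys}
\pi_a+\pi_b\ge1\qquad\text{for all }(a,b)\in M .
\end{equation}

\subsection{Stability of the output}

\begin{lemma}\label{lem:stable}
The matching $M$ is stable in $G$.
\end{lemma}
\begin{proof}
Suppose that $f=(a,b)$ blocks $M$. If $a$ is matched along $e$, then $f>_a e$, and so $\pi_a\ge p_a(e)\ge\bar p_a(f)$. If $a$ is unmatched, then $\pi_a=1\ge\bar p_a(f)$. In the same way $\pi_b\ge\bar p_b(f)$, and \eqref{eq:stab} gives $\pi_a+\pi_b\ge1$. Note that $\pi_a\in T$. The copy $(f,\pi_a)$ has key $\pi_a$ for $a$ and key at most $\pi_b$ for $b$. Equal keys are resolved by the original preferences, so this copy blocks $M'$, a contradiction.
\qed
\end{proof}

\subsection{Running time}

There are at most $n^{|W|}$ configurations for a set $W$, so Stage~1 takes time $n^{O(r)}$. We may assume $L\le n$. Then $G'$ has polynomial size and Stage~2 takes polynomially many steps.

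\section{Analysis}\label{sec:analysis}

Assume $E\ne\varnothing$. Let $m=|M|$, and let $V_M$ be the set of the $2m$ matched agents. In this section, sums over an agent $v$ range over $V_M$ unless stated otherwise.

\subsection{Outline}

We first prove $y(E)\le 3m/2$ and collect the losses in that proof in a number $\delta$. If $\delta$ is small, we find edges of total LP weight almost $m/2$ whose stability constraints are almost tight and which join each woman to a single class. We then show that a small set of agents cannot carry so much weight on almost tight edges. Hence $\delta$ is not small.

\subsection{Open edges and slack}

\begin{definition}
An edge $e\in E(v)$ is \emph{open at $v$} if $p_v(e)<\pi_v$, and \emph{closed at $v$} otherwise. Let $o_v$ be the $y$-weight of the edges open at $v$. Let $F$ be the set of edges with $y_f>0$ that are open at both ends. The \emph{slack} of $f=(a,b)\in F$ is $s_f=o_a+o_b-1$.
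\end{definition}

Every agent strictly prefers each of its open edges to each of its closed edges.

\begin{lemma}\label{lem:open}
If $f=(a,b)\in F$, then $a,b\in V_M$ and $\pi_a+\pi_b\le1+\kappa$.
\end{lemma}
\begin{proof}
If $a$ is unmatched, then $(f,1)$ blocks $M'$, since its key for $b$ is $p_b(f)<\pi_b$. If $b$ is unmatched, then $(f,0)$ blocks $M'$. If $\pi_a+\pi_b>1+\kappa$, then some $t\in T$ satisfies $1-\pi_b<t<\pi_a$, and $(f,t)$ blocks $M'$.
\qed
\end{proof}

Given a $W$-configuration, we assign a bit $\xi_v$ to each $v\in W$. A man gets $1$ if he is matched along an edge open at him, and $0$ otherwise. A woman gets $0$ if she is matched along an edge open at her, and $1$ otherwise.

\begin{lemma}\label{lem:bits}
Let $f=(a,b)\in F$ have both ends in $W$, and draw a configuration from $D_W$. If it contains $f$, then $(\xi_a,\xi_b)=(1,0)$. Moreover, $\Pr[\xi_a\ne\xi_b]=s_f$.
\end{lemma}
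\begin{proof}
The first claim is immediate. The values $(\xi_a,\xi_b)=(0,1)$ cannot occur, because $f$ would then block the configuration. Hence $\Pr[\xi_a\ne\xi_b]=\Ex\xi_a-\Ex\xi_b=o_a-(1-o_b)$.
\qed
\end{proof}

In particular $s_f\ge y_f>0$. For each agent $v$, define
\[
q_v=\max\{o_v,\pi_v\},\quad d_v=y(F\cap E(v)),\quad \sigma_v=q_v-\pi_v,\quad \lambda_v=q_v-d_v .
\]
All four numbers lie in $[0,1]$. Finally, let
\[
\delta=2\kappa+\frac1m\sum_v(\sigma_v+\lambda_v).
\]

\begin{lemma}\label{lem:basic}
$y(E)\le(3/2-\delta/2+\kappa)\,m$.
\end{lemma}
\begin{proof}
The edges closed at $v$ have weight at most $1-q_v$. Indeed, if there are any, a most preferred one $e$ has $o_v=p_v(e)\ge\pi_v$, so $q_v=o_v$. For unmatched $v$ this bound is $0$. Every edge of positive weight is closed at some end or lies in $F$. By Lemma~\ref{lem:open},
\[
y(E)\le\sum_v\Big(1-q_v+\frac{d_v}2\Big)=2m-\frac12\sum_v(\pi_v+\sigma_v+\lambda_v).
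\]
It remains to note that $\sum_v\pi_v\ge m$ by~\eqref{eq:keys}.
\qed
\end{proof}

\subsection{The approximation ratio}

The lower bound on $\delta$ comes from three lemmas, proved in the next three subsections.

\begin{lemma}\label{lem:z}
There is a vector $z$ supported on $F$, with $0\le z\le y$, such that
\begin{enumerate}
\item[(a)] $z(F)\ge(1-3\sqrt\delta)\,m/2$;
\item[(b)] $\sum_{f\in F}z_fs_f\le\delta m/2$;
\item[(c)] at each woman, all edges with $z_f>0$ lead to men of one class.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:large}
If $r=(k+1)L$ for an integer $k\ge1$, then this vector satisfies $z(F)\le\frac m2\sqrt{\delta\Lambda}$, where $\Lambda=(1+\frac1{2k})(\log r+\sqrt{\log r})$.
\end{lemma}

\begin{lemma}\label{lem:three}
If $r=3$, then this vector satisfies $z(F)\le m\sqrt{2\delta H_L}$, where $H_L=\sum_{i=1}^L1/i$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:alg}]
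Let $x=\sqrt{\log L}\ge1$, $k=\lceil x\rceil$ and $r=(k+1)L$. Since $\log(k+1)\le\log(x+2)\le1.6x$, we have $\sqrt{\log r}\le x+0.8$. Therefore
\[
\sqrt\Lambda\le\Big(1+\frac1{4x}\Big)\Big(\sqrt{\log r}+\frac12\Big)\le\Big(1+\frac1{4x}\Big)(x+1.3)\le x+1.9 .
\]
Lemmas~\ref{lem:z} and~\ref{lem:large} give $1-3\sqrt\delta\le\sqrt{\delta\Lambda}$, so $\delta\ge(x+4.9)^{-2}$. It follows that
\[
\frac\delta2-\kappa\ge\frac1{2(x+4.9)^2}-\frac1{10(x+5)^3}\ge\frac1{2(x+5)^2}.
\]
Lemmas~\ref{lem:stable} and~\ref{lem:basic} now give the first statement.

For the variant, take $r=3$. Lemmas~\ref{lem:z} and~\ref{lem:three} give $\delta\ge(3+\sqrt{8H_L})^{-2}$. Since $H_L\le1+x^2$, we get $\delta\ge\frac1{9(x+2)^2}$, and so $\delta/2-\kappa\ge\frac1{36(x+2)^2}$.
\qed
\end{proof}

\subsection{Concentrating the weight on classes}

\begin{proof}[of Lemma~\ref{lem:z}]
We first show that most $d_v$ are close to $1/2$. By Lemma~\ref{lem:open},
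\[
\sum_v d_v\big(\pi_v-\tfrac12\big)=\sum_{f=(a,b)\in F}y_f(\pi_a+\pi_b-1)\le\kappa m .
\]
Also $\sum_v(\pi_v-\frac12)\ge0$ by~\eqref{eq:keys}. Hence $\sum_v(d_v-\frac12)(\pi_v-\frac12)\le\kappa m$. Since $d_v-\pi_v=\sigma_v-\lambda_v$,
\begin{equation}\label{eq:var}
\sum_v\big(d_v-\tfrac12\big)^2\le\kappa m+\sum_v\big(d_v-\tfrac12\big)(\sigma_v-\lambda_v)\le\frac{\delta m}2 .
\end{equation}

Start with the restriction of $y$ to $F$. Visit the agents in turn, and whenever the weight at an agent exceeds $1/2$, reduce it to $1/2$. Call the result $z'$. At most $\max\{d_v-\frac12,0\}$ is removed at $v$. By~\eqref{eq:var} and the Cauchy--Schwarz inequality,
\[
z'(F)\ge\sum_v\Big(\frac{d_v}2-\max\{d_v-\tfrac12,0\}\Big)=\frac m2-\frac12\sum_v\big|d_v-\tfrac12\big|\ge(1-\sqrt\delta)\frac m2 .
\]
For $f=(a,b)\in F$, Lemma~\ref{lem:open} gives $s_f\le q_a+q_b-1\le\sigma_a+\sigma_b+\kappa$. Every agent has $z'$-weight at most $1/2$, so
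\begin{equation}\label{eq:slack}
\sum_{f\in F}z'_fs_f\le\frac12\sum_v\sigma_v+\frac{\kappa m}2\le\frac{\delta m}2 .
\end{equation}

To obtain $z$, each woman $b$ keeps only a tie of largest $z'$-weight in her list, where an untied entry counts as a tie of size one. This gives (b) and (c). Let $h_b$ be the weight that $b$ discards. For $f=(a,b)\in F$ we have $o_a\ge\bar p_a(f)$, so \eqref{eq:stab} gives $s_f\ge o_b-\bar p_b(f)$. The right side is the $y$-weight of the open edges that $b$ ranks strictly below $f$. Thus, if the ties of $b$ have $z'$-weights $w_1,w_2,\dots$ with sum $w$, then
\[
\sum_{f\in F\cap E(b)}z'_fs_f\ge\sum_{i<j}w_iw_j=\frac{w^2-\sum_iw_i^2}2\ge\frac{w\,(w-\max_iw_i)}2\ge\frac{h_b^2}2 .
\]
By~\eqref{eq:slack}, $\sum_bh_b^2\le\delta m$. Only the $m$ matched women discard anything, so $\sum_bh_b\le m\sqrt\delta$. This proves (a).
\qed
\end{proof}

For a class $C$, let $W_C$ consist of the matched men of $C$ and the women joined to them by edges with $z_f>0$. By (c), the sets $W_C$ are disjoint subsets of $V_M$. Each edge with $z_f>0$ lies inside one of them.

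\subsection{An entropy inequality}

\begin{lemma}\label{lem:entropy}
Consider a bipartite graph on a set $W$ of at least two men and women. Let $\xi\in\{0,1\}^W$ and a matching $J$ be jointly random, and suppose that every edge $(a,b)\in J$ has $(\xi_a,\xi_b)=(1,0)$. For each edge $f=(a,b)$, let $y_f=\Pr[f\in J]$ and $s_f=\Pr[\xi_a\ne\xi_b]$, and assume $y_f>0$. Then
\[
\sum_f\frac{y_f}{s_f}\le\frac{|W|}4\Big(\log|W|+\sqrt{\log|W|}\Big).
\]
\end{lemma}
\begin{proof}
Put $\beta=\frac12\sqrt{\log|W|}$ and $c=\frac14(1+\frac1{4\beta})$. For a nonempty $X\subseteq W$ in which the fraction of men is $\theta$, define
\[
\Phi(X)=|X|\big(c\log|X|+\beta\,\theta(1-\theta)\big),
\]
and let $\Phi(\varnothing)=0$. Since $\theta(1-\theta)\le1/4$, the number $\Phi(W)$ is at most the claimed bound.

Fix an outcome $(\xi,J)$. Split $X$ into $X_1$ and $X_0$ according to $\xi$, and let $J[X]$ be the set of edges of $J$ inside $X$. We claim that
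\begin{equation}\label{eq:split}
|J[X]|\le\Phi(X)-\Phi(X_1)-\Phi(X_0).
\end{equation}
If one part is empty, both sides vanish. Otherwise let $\alpha=|X_1|/|X|$, let $\theta_i$ be the fraction of men in $X_i$, and let $D=\theta_1-\theta_0$. The edges of $J[X]$ match men of $X_1$ to women of $X_0$. Bounding a minimum by the average with weights $1-\alpha$ and $\alpha$, we get
\[
\frac{|J[X]|}{|X|}\le\min\{\alpha\theta_1,\,(1-\alpha)(1-\theta_0)\}\le\alpha(1-\alpha)(1+D).
\]
The right side of~\eqref{eq:split}, divided by $|X|$, equals $c\,h(\alpha)+\beta\alpha(1-\alpha)D^2$, where $h$ is the binary entropy. The standard bound $h(\alpha)\ge4\alpha(1-\alpha)$ and the inequality $\frac1{4\beta}+\beta D^2\ge D$ prove~\eqref{eq:split}.

Let $w(X)$ be the sum of $y_f/s_f$ over the edges inside $X$. An edge $f$ is cut by $\xi$ with probability $s_f$, so
\[
\Ex\big[w(X)-w(X_1)-w(X_0)\big]=\sum_{f\text{ inside }X}y_f=\Ex|J[X]| .
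\]
By~\eqref{eq:split}, the function $\Psi=w-\Phi$ therefore satisfies $\Psi(X)\le\Ex[\Psi(X_1)+\Psi(X_0)]$.

Suppose that $X$ is a minimal set with $\Psi(X)>0$. The sum $\Psi(X_1)+\Psi(X_0)$ equals $\Psi(X)$ when one part is empty, and is at most $0$ otherwise. The second case has positive probability, because $X$ contains an edge. This is a contradiction, so $w(W)\le\Phi(W)$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:large}]
Suppose that $W_C$ has $n_A\le L$ men and $n_B$ women. Divide the women into $\lceil n_B/(kL)\rceil$ groups of size at most $kL$, and add all $n_A$ men to each group. The resulting sets have size at most $r$, and their sizes sum to at most $n_A+(1+1/k)n_B$. Over all classes, the sizes sum to at most $(2+1/k)m$.

Apply Lemma~\ref{lem:entropy} to each such set $W$ and the edges inside it with $z_f>0$. Here $J$ consists of those edges that appear in a configuration drawn from $D_W$, and the hypotheses hold by Lemma~\ref{lem:bits}. Summing, we obtain
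\[
\sum_{f\in F}\frac{z_f}{s_f}\le\frac{(2+1/k)m}4\big(\log r+\sqrt{\log r}\big)=\frac{\Lambda m}2 .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:z}(b), $z(F)^2\le\frac{\Lambda m}2\cdot\frac{\delta m}2$.
\qed
\end{proof}

The following consequence is not needed later.

\begin{corollary}\label{cor:rs}
If the edges of an $n$-vertex graph can be partitioned into $t$ induced matchings of size $n/4$, then $t\le2\log(2n)+2\sqrt{\log(2n)}$.
\end{corollary}
\begin{proof}
As in~\cite{FHS}, pass to the bipartite double cover. It has $n'=2n$ vertices, and its $n't/4$ edges split into $t$ induced matchings. Let $J$ be a uniformly random one. Set $\xi=1$ exactly on the covered men and the uncovered women. An edge $f=(a,b)$ has both ends covered by exactly one of the matchings. Hence $y_f=1/t$ and $s_f/y_f=t+2-\deg a-\deg b$. The average degree is $t/2$, so $\sum_f(\deg a+\deg b)\ge n't^2/4$ by the Cauchy--Schwarz inequality. Thus $s_f/y_f$ is at most $2$ on average, and $\sum_fy_f/s_f\ge n't/8$ by convexity. Now apply Lemma~\ref{lem:entropy}.
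\qed
\end{proof}

\subsection{The relaxation on triples}

\begin{proof}[of Lemma~\ref{lem:three}]
Consistency on triples makes $\mathrm{dist}(u,v)=\Pr[\xi_u\ne\xi_v]$ a pseudometric, in which $f\in F$ has length $s_f$. We partition each $W_C$ by the method of C\u{a}linescu, Karloff and Rabani~\cite{CKR}. Choose $\rho$ uniformly from $[0,\rho_0]$, where $\rho_0=\sqrt{\delta H_L/2}$, and order the men of $W_C$ at random. Assign each agent of $W_C$ to the first man within distance $\rho$, if there is one. The agents assigned to one man form a \emph{cluster}.

Consider an edge $f=(a,b)\in F$ inside the cluster $X$ of a man $c$. Then
\[
y_f=\Pr[f\text{ is used},\ \xi_c=0]+\Pr[f\text{ is used},\ \xi_c=1].
\]
The first term can be computed in $D_{\{a,c\}}$. For fixed $a$ these events are disjoint and imply $\xi_a\ne\xi_c$, so their probabilities sum to at most $\rho$. The same holds for the second term and fixed $b$. Thus the edges inside $X$ have $z$-weight at most $\rho|X|$. The expected weight inside all clusters is at most $m\rho_0$.

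Next let $f$ be an edge in $W_C$ with $z_f>0$. Some ball of radius $\rho$ around a man of $W_C$ meets $f$, since one end of $f$ is such a man. If $f$ lies in no cluster, then the first such ball contains only one end of $f$. For this ball to belong to the $i$th closest man to $f$, he must precede the $i-1$ closer men, and $\rho$ must fall in an interval of length at most $s_f$. So $f$ lies in no cluster with probability at most $H_Ls_f/\rho_0$. By Lemma~\ref{lem:z}(b),
\[
z(F)\le m\rho_0+\frac{H_L\delta m}{2\rho_0}=m\sqrt{2\delta H_L}.
\]
\qed
\end{proof}

\section{Tightness of the Ratio}\label{sec:hard}

We now prove Theorem~\ref{thm:hard}, with fresh notation. Fix $d\ge2$, and let $q=2d-1$ and $p=(d-1)/q$. Then $1+p=(3d-2)/(2d-1)$.

\subsection{Unique games and tickets}

A \emph{unique game} is a biregular bipartite graph with sides $U$ and $V$, together with a label set $[R]$. Each edge carries a bijection between the labels of its two ends. A labelling \emph{satisfies} an edge if it respects this bijection, and the \emph{value} of the game is the largest fraction of edges satisfied by one labelling. We use the UGC in the following standard form~\cite{Khot,KR}: for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

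A \emph{step} from $u\in U$ follows a random edge to $V$ and then a random edge back to $U$. Its transition matrix $P$ is symmetric and doubly stochastic. A walk $\omega$ carries a set $X$ of labels to a set $\omega(X)$ through the bijections on its edges. Expectations and inner products on $U$ use the uniform distribution.

A \emph{type} is a pair $(u,X)$ with $u\in U$ and $X\subseteq[R]$. Let $\mu$ be the distribution on types in which $u$ is uniform and $X$ contains each label independently with probability $p$. For a function $f$ on types, put $\bar f(u)=\Ex_Xf(u,X)$.

Given integers $t,j\ge1$, we define a distribution $\nu_j$ on pairs of types.
\begin{enumerate}
\item Choose $u\in U$ uniformly. Take two independent walks $\omega',\omega''$ of $t^j$ steps from $u$, ending at $u'$ and $u''$.
\item Choose disjoint sets $X,Y\subseteq[R]$ by putting each label independently in $X$, in $Y$, or in neither, with probabilities $p$, $p$ and $1/q$.
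\item Output $\big((u',\omega'(X)),(u'',\omega''(Y))\big)$.
\end{enumerate}
A possible output is called a \emph{$j$-ticket}. Both marginals of $\nu_j$ equal $\mu$.

We need the low-degree influences $\Inf_\ell^{\le k}(f)$ of a function $f:[q]^R\to[0,1]$. Here $\Inf_\ell^{\le k}(f)$ is the Fourier weight of $f$ on the terms of degree at most $k$ that involve coordinate $\ell$. It is convex in $f$ and at most $1$, and its sum over $\ell$ is at most $k$. The next statement follows from~\cite[Theorem~3.1]{DMR} by taking the error there to be half of the positive Gaussian bound.

\begin{theorem}[Dinur, Mossel and Regev]\label{thm:dmr}
Let $Q$ be a symmetric stochastic $q\times q$ matrix with $q-1$ eigenvalues in $(-1,1)$, and let $\gamma>0$. There are $\Gamma,\tau>0$ and $k$, independent of $R$, with the following property. If $f,g:[q]^R\to[0,1]$ have means at least $\gamma$ and $\Inf_\ell^{\le k}(f)<\tau$ for all $\ell$, then $\langle f,Q^{\otimes R}g\rangle\ge\Gamma$.
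\end{theorem}

We combine it with the usual decoding argument~\cite{KKMO}.

\begin{lemma}\label{lem:decode}
For every $\gamma>0$ there are $\Gamma,\eta_0>0$, depending only on $d$ and $\gamma$, such that the following holds in every game of value at most $\eta_0$. For all $t,j\ge1$ and all functions $f,g$ from types to $[0,1]$,
\[
\Ex\min\{P^{t^j}\bar f,\,P^{t^j}\bar g\}\le2\gamma+\frac1\Gamma\,\Ex_{(\theta,\theta')\sim\nu_j}\big[f(\theta)g(\theta')\big].
\]
\end{lemma}
\begin{proof}
Let $f_u(X)=\Ex f(u',\omega(X))$, where $\omega$ is a walk of $t^j$ steps from $u$ and $u'$ is its end. Define $g_u$ in the same way. Fix $S_0\subseteq[q]$ of size $d-1$, and view $f_u,g_u$ as functions of $x\in[q]^R$ through $X=\{\ell:x_\ell\in S_0\}$. Their means are $P^{t^j}\bar f(u)$ and $P^{t^j}\bar g(u)$.

Let $Q(c,c')$ be $0$, $1/d$ or $1/d^2$ according as both, one or neither of $c,c'$ lie in $S_0$. This matrix is symmetric and stochastic, with rank two and trace $1/d$. Its nonzero eigenvalues are therefore $1$ and $1/d-1$. It induces the distribution of $(X,Y)$ used above, so
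\[
\Ex_{\nu_j}[f(\theta)g(\theta')]=\Ex_u\langle f_u,Q^{\otimes R}g_u\rangle .
\]

Take $\Gamma,\tau,k$ from Theorem~\ref{thm:dmr}, and set $\eta_0=\gamma\tau^2/(4k)$. Call $u$ \emph{influential} if $\Inf_\ell^{\le k}(f_u)\ge\tau$ for some $\ell$, and give $u$ such a label. Conditioning on the first edge $(u,v)$ of the walk writes $f_u$ as an average of relabelled functions $f_v$, where $f_v$ depends only on $v\in V$. By convexity, at least a $\tau/2$ fraction of the edges at an influential $u$ carry its label to one of influence at least $\tau/2$ in $f_v$. Each $f_v$ has at most $2k/\tau$ such labels; give $v$ a random one if there is any. In expectation, this satisfies at least a $\tau^2/(4k)$ fraction of the edges at each influential vertex. Hence at most a $\gamma$ fraction of $U$ is influential.

At every other $u$, Theorem~\ref{thm:dmr} shows that the smaller of the two means is at most $\gamma+\langle f_u,Q^{\otimes R}g_u\rangle/\Gamma$. Averaging over $u$ completes the proof.
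\qed
\end{proof}

\subsection{The instance}

Let $K\ge2$ be an integer, put $\gamma=K^{-2}$, and take $\Gamma,\eta_0$ from Lemma~\ref{lem:decode}. Set
\[
\Delta=\Big\lceil\frac2{\gamma\Gamma}\Big\rceil,\qquad t=2\Big(\frac{K\Delta}\gamma\Big)^2,\qquad \eta=\min\Big\{\eta_0,\frac1{4K^2\Delta t^K}\Big\},
\]
and let $R$ be given by the UGC for this $\eta$. All of these numbers are constants.

\subsubsection*{Gadgets.}
A gadget has a man $a_S$ and a woman $b_S$ for each of the $N$ sets $S\subseteq[q]$ of size $d-1$. These are its \emph{core} agents. A \emph{gadget edge} joins $a_S$ to $b_{S'}$ whenever $S\cap S'=\varnothing$, so each core agent has $d$ gadget edges. Each core agent is also joined to a \emph{private partner}, who has no other neighbour.

Types and tickets are assigned to a gadget by the following experiment. Choose $u\in U$ and $x\in[q]^R$ uniformly, and give $a_S$ and $b_S$ the type $(u,\{\ell:x_\ell\in S\})$. We say that these agents lie \emph{over} $u$. For each $j\in[K]$, give every core man $\Delta$ independent $j$-tickets, drawn from $\nu_j$ conditioned on the first type being his. Give every core woman $\Delta$ tickets in the same way, conditioning on the second type being hers.

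To draw a ticket for an agent of type $(u,X)$, select each label outside $X$ with probability $(d-1)/d$ and carry the resulting set along a walk of $2t^j$ steps from $u$. The whole experiment thus consists of a constant number of independent uniform choices from sets of polynomial size. A \emph{layer} contains one gadget for every outcome of these choices. A uniformly random core man of a layer has a type distributed as $\mu$, and given his type, his tickets are independent with the stated distributions. The same holds for women.

\subsubsection*{Links.}
Take $K^K$ disjoint layers, numbered from $0$. For $0\le j\le K$, a \emph{$j$-block} is the set of layers $i$ with a given value of $\lfloor i/K^j\rfloor$. Consider a core man in layer $i$ and a core woman in layer $i'>i$, and let $j$ be smallest such that one $j$-block contains both layers. Join the two agents by a \emph{link of level $j$} if they hold a common $j$-ticket.

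\subsubsection*{Preferences.}
The master list of women lists the gadgets by increasing layer, in any strict order within a layer, with the $N$ women of each gadget forming one tie. The master list of men is formed in the same way, by decreasing layer. On both lists the private partners come last, in any strict order.

This is an $N$-master instance, and it is constructed deterministically in polynomial time. Links lead from men to later layers and from women to earlier layers, and blocks are intervals. Hence the preferences have the following form.

\begin{remark}\label{rem:pref}
Every core agent ranks its gadget edges first, as one tie. Its links come next, with lower levels strictly preferred to higher levels. Its private partner comes last.
\end{remark}

\subsection{The hardness ratio}

Let $n_0$ be the number of core men, which is also the number of core women. In a stable matching every core agent is matched, since otherwise the edge to its private partner blocks. Equally many core men and core women are then matched privately. If they form a fraction $\rho$ of each side, the matching has size $(1+\rho)n_0$. The next two lemmas use nothing about the preferences beyond Remark~\ref{rem:pref}.

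\begin{lemma}\label{lem:yes}
If the game has value at least $1-\eta$, then some stable matching has size at least $(1+p-1/K)n_0$.
\end{lemma}

\begin{lemma}\label{lem:no}
If the game has value at most $\eta$, then every stable matching has size at most $(1+4/K)n_0$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:hard}]
Part (i) follows from the two lemmas by taking $K$ large. For part (ii), break all ties between links arbitrarily. This preserves Remark~\ref{rem:pref}. The remaining ties have size $d$, and the men of each gadget form a class.

Now let $L\ge35$, and let $d$ be largest with $\binom{2d-1}d\le L$. Then $d\ge4$, and
\[
L<\binom{2d+1}{d+1}<2^{2d-1}.
\]
The second inequality reads $126<128$ for $d=4$, and it persists because the binomial coefficient grows by a factor less than $4$ at each step. Therefore $\frac{3d-2}{2d-1}=\frac32-\frac1{2(2d-1)}>\frac32-\frac1{2\log L}$, and part (i) gives the last statement.
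\qed
\end{proof}

\subsection{Games of high value}

\begin{proof}[of Lemma~\ref{lem:yes}]
Let $\lambda$ be a labelling that satisfies at least a $1-\eta$ fraction of the edges. Call a type $(u,X)$, and any agent of this type, \emph{marked} if $\lambda(u)\in X$. In a gadget generated from $u$ and $x$, put $c=x_{\lambda(u)}$. The agents $a_S$ and $b_S$ are marked exactly when $c\in S$. So a fraction $p$ of the core men is marked, and no gadget edge joins two marked agents.

For each $S$ with $c\notin S$, match $a_S$ to $b_{[q]\setminus(S\cup\{c\})}$. This gives every unmarked core agent a first choice. Add any stable matching of the instance induced by the marked agents and their private partners. The union is stable, since every edge outside that induced instance meets an unmarked core agent.

A marked man who is not matched privately is matched by a link to a marked woman. He therefore holds a ticket whose two types are both marked. In the definition of $\nu_j$, the sets $X$ and $Y$ are disjoint, so such a ticket arises only if one of the $4t^j$ edges traversed by the two walks is unsatisfied. Each of these edges is uniformly distributed. Hence at most a fraction $4K\Delta t^K\eta\le1/K$ of the core men hold such a ticket, and $\rho\ge p-1/K$.
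\qed
\end{proof}

\subsection{Games of low value}

Assume that the game has value at most $\eta$, and fix a stable matching. For $0\le j\le K$, call a core agent \emph{$j$-alive} if it is matched privately or by a link of level greater than $j$. Equally many men and women are $j$-alive; let $\rho_j$ be their fraction on each side. We show that each level roughly halves this fraction. The first lemma expresses stability along the links of level $j$.

\begin{lemma}\label{lem:tickets}
Let $j\in[K]$, and let $I,I'$ be $(j-1)$-blocks in the same $j$-block, with $I$ before $I'$. Let $f(\theta)$ be the fraction of $j$-alive men among the men of type $\theta$ in $I$, and let $g(\theta)$ be the corresponding fraction for the women in $I'$. Then $\Ex\min\{P^{t^j}\bar f,P^{t^j}\bar g\}\le3\gamma$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of $j$-tickets held by no $j$-alive man of $I$. Let $Z'$ be the set of $j$-tickets held by no $j$-alive woman of $I'$. Every $j$-ticket lies in $Z\cup Z'$, since otherwise a link of level $j$ would block by Remark~\ref{rem:pref}.

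Let $w(\theta)$ be the $\nu_j$-probability of $Z$, given that the first type is $\theta$. All $\Delta$ of the $j$-tickets of a $j$-alive man in $I$ avoid $Z$, so $f(\theta)\le(1-w(\theta))^\Delta$. The tickets in $Z$ therefore contribute at most $\Ex_\mu[w(1-w)^\Delta]\le1/\Delta$ to $\Ex_{\nu_j}[f(\theta)g(\theta')]$. The same bound holds for $Z'$. Thus this expectation is at most $2/\Delta\le\gamma\Gamma$, and Lemma~\ref{lem:decode} applies.
\qed
\end{proof}

Lemma~\ref{lem:tickets} would be of no use if the lower levels had left only men over one part of $U$ and only women over another. The next lemma excludes this at the scale of level $j$.

\begin{lemma}\label{lem:balance}
Let $j\in[K]$, and let $I$ be a $(j-1)$-block. Let $\alpha(u)$ and $\beta(u)$ be the fractions of $(j-1)$-alive agents among the men and among the women of $I$ over $u$. Then $\Ex|P^{t^j}(\alpha-\beta)|\le\gamma$.
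\end{lemma}
\begin{proof}
Let $h$ be the sign of $P^{t^j}(\alpha-\beta)$, and let $H=P^{t^j}h$. The quantity to be bounded is $\langle\alpha-\beta,H\rangle$. Give each core man over $u$ the weight $H(u)$, and each core woman over $u$ the weight $-H(u)$. If $I$ has $n_I$ core men, then its $(j-1)$-alive agents have total weight $n_I\langle\alpha-\beta,H\rangle$, while all its core agents have total weight $0$.

The other core agents of $I$ are matched to each other, by gadget edges and by links of levels $i<j$. The ends of a gadget edge have total weight $0$. The ends of a link have total weight $H(u')-H(u'')$, where $u',u''$ are the vertices on a ticket held by its man. Summing absolute values over all tickets of levels $i<j$ held by the men of $I$ gives
\[
\langle\alpha-\beta,H\rangle\le\Delta\sum_{1\le i<j}\Ex_{\nu_i}|H(u')-H(u'')| .
\]
The eigenvalues of $P^{2t^i}$ lie in $[0,1]$, and $\langle h,h\rangle\le1$. For $i<j$ we therefore have
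\begin{align*}
\Ex_{\nu_i}\big(H(u')-H(u'')\big)^2&=2\big\langle h,\,P^{2t^j}(\mathrm{Id}-P^{2t^i})h\big\rangle\\
&\le2\max_{0\le z\le1}z^{t^{j-i}}(1-z)\le\frac2t .
\end{align*}
Hence $\langle\alpha-\beta,H\rangle\le K\Delta\sqrt{2/t}=\gamma$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:no}]
Fix $j\in[K]$ and a $j$-block, and let $I_1,\dots,I_K$ be its $(j-1)$-blocks in order. Let $f_c$ and $g_c$ give the fractions of $j$-alive men and women of each type in $I_c$. Put $\varphi_c=P^{t^j}\bar f_c$ and $\psi_c=P^{t^j}\bar g_c$. At every point of $U$,
\[
\sum_c\min\{\varphi_c,\psi_c\}\le1+\sum_{c<c'}\min\{\varphi_c,\psi_{c'}\}.
\]
To see this, let $c^*$ index a largest term on the left. That term is at most $1$. A term with $c<c^*$ is at most $\min\{\varphi_c,\psi_{c^*}\}$, and a term with $c>c^*$ is at most $\min\{\varphi_{c^*},\psi_c\}$. By Lemma~\ref{lem:tickets},
\begin{equation}\label{eq:min}
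\sum_c\Ex\min\{\varphi_c,\psi_c\}\le1+3\gamma\binom K2\le\frac52 .
\end{equation}

Let $\alpha_c,\beta_c$ be the functions of Lemma~\ref{lem:balance} for $I_c$. Every $j$-alive agent is $(j-1)$-alive, so $\varphi_c\le P^{t^j}\alpha_c$ and $\psi_c\le P^{t^j}\beta_c$. That lemma gives
\begin{equation}\label{eq:max}
\sum_c\Ex\max\{\varphi_c,\psi_c\}\le\sum_c(\Ex\alpha_c+\gamma)\le\sum_c\Ex\alpha_c+\frac12 .
\end{equation}
Add \eqref{eq:min} and~\eqref{eq:max}, divide by $K$, and average over all $j$-blocks. Since $P$ preserves means, we obtain
\[
2\rho_j\le\rho_{j-1}+\frac3K .
\]
It follows that $\rho_K\le2^{-K}+3/K\le4/K$. The $K$-alive agents are exactly the core agents who are matched privately, so the matching has size at most $(1+4/K)n_0$.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKS} Austrin, P., Khot, S., Safra, M.: Inapproximability of vertex cover and independent set in bounded degree graphs. Theory of Computing 7 (2011)

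\bibitem{CKR} C\u{a}linescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM J. Comput. 34 (2005)

\bibitem{CP} Chiang, R., Pashkovich, K.: On the approximability of the stable matching problem with ties of size two. arXiv:1808.04510 (2018)

\bibitem{CKY} Cs\'aji, G., Kir\'aly, T., Yokoi, Y.: Maximum stable matching with matroids and partial orders. arXiv:2208.09583 (2022)

\bibitem{DMR} Dinur, I., Mossel, E., Regev, O.: Conditional hardness for approximate coloring. SIAM J. Comput. 39 (2009). Numbering as in arXiv:cs/0504062

\bibitem{DMM} Dudycz, S., Manurangsi, P., Marcinkowski, J.: Tight inapproximability of minimum maximal matching on bipartite graphs and related problems. In: WAOA (2021)

\bibitem{FHS} Fox, J., Huang, H., Sudakov, B.: On graphs decomposable into induced matchings of linear sizes. arXiv:1512.07852 (2015)

\bibitem{GS} Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Amer. Math. Monthly 69 (1962)

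\bibitem{Graham} Graham, R.L.: On primitive graphs and optimal vertex assignments. Ann. New York Acad. Sci. 175 (1970)

\bibitem{HK} Huang, C.-C., Kavitha, T.: Improved approximation algorithms for two variants of the stable marriage problem with ties. Math. Program. 154 (2015)

\bibitem{IMS} Irving, R.W., Manlove, D.F., Scott, S.: The stable marriage problem with master preference lists. Discrete Appl. Math. 156 (2008)

\bibitem{IMY} Iwama, K., Miyazaki, S., Yanagisawa, H.: A 25/17-approximation algorithm for the stable marriage problem with one-sided ties. Algorithmica 68 (2014)

\bibitem{Khot} Khot, S.: On the power of unique 2-prover 1-round games. In: STOC (2002)

\bibitem{KKMO} Khot, S., Kindler, G., Mossel, E., O'Donnell, R.: Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. 37 (2007)

\bibitem{KR} Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\varepsilon$. J. Comput. Syst. Sci. 74 (2008)

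\bibitem{Kiraly} Kir\'aly, Z.: Linear time local approximation algorithm for maximum stable marriage. Algorithms 6 (2013)

\bibitem{KPT} Koenemann, J., Pashkovich, K., Tofigzade, N.: Approximating stable matchings with ties of bounded size. arXiv:2005.05228 (2020)

\bibitem{LP} Lam, C.-K., Plaxton, C.G.: Maximum stable matching with one-sided ties of bounded length. Theory Comput. Syst. 66 (2022)

\bibitem{MIIMM} Manlove, D.F., Irving, R.W., Iwama, K., Miyazaki, S., Morita, Y.: Hard variants of stable marriage. Theoret. Comput. Sci. 276 (2002)

\bibitem{McD} McDermid, E.: A 3/2-approximation algorithm for general stable marriage. In: ICALP (2009)

\bibitem{OpenAI} OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (September 2026)

\bibitem{Paluch} Paluch, K.: Faster and simpler approximation of stable matchings. arXiv:0911.5660 (2009)

\bibitem{SA} Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3 (1990)

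\bibitem{Ya} Yanagisawa, H.: Approximation Algorithms for Stable Marriage Problems. PhD thesis, Kyoto University (2007)

\bibitem{Yokoi} Yokoi, Y.: An approximation algorithm for maximum stable matching with ties and constraints. arXiv:2107.03076 (2021)

\end{thebibliography}

\end{document}
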